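# Sharp Bounds on the Average Size of the Solution Set of Weak Vector Variational–Hemivariational Inequalities without the Smallness Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we ask how large the solution set of a generalized mixed weak vector variational–hemivariational inequality is for a typical load, once the conditions guaranteeing uniqueness are dropped. We consider $p\le n+1$ criteria on a convex body $\mathcal S\subset\mathbb R^n$, with monotone proper subodd bifunctions, Lipschitz convex terms and relaxed monotone nonconvex terms. The smallness condition may fail by any amount $\alpha\ge0$. We prove that, for almost every load, the solution set is $(p-1)$-rectifiable and has finite $(p-1)$-dimensional measure. For potential problems, and for all problems with $p=1$, its expected measure under a Gaussian load is at most the spread of the criteria times an explicit combination of intrinsic volumes of $\mathcal S$. This constant is the best possible for every $\mathcal S$, $\alpha$ and $p$, and for $p=1$ it is a Wills functional. For the remaining problems, the bound holds with an additional factor of at most $e\sqrt{p-1}$, and an example shows that this factor cannot always be replaced by 1. Finally, for two criteria and $\alpha=0$, the solution set is a curve of finite length for almost every load, although it can be a topologist's sine curve for an exceptional one.

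**Keywords:** vector variational–hemivariational inequalities; bifunctions; smallness condition; Hausdorff measure; intrinsic volumes; Wills functional

**MSC:** 47J20; 47H05; 49J52; 52A39

## 1. Introduction

Vector variational inequalities (in short, VVIs) originate in the work of Giannessi [1], and hemivariational inequalities in that of Panagiotopoulos [2]. For problems with both convex and nonconvex terms, uniqueness is usually derived from a smallness condition: the monotonicity constant $\alpha_F$ of the leading term must exceed the sum $\alpha_\psi+\alpha_P$ of the constants of the other terms (see [3]).

Upadhyay, Sain and Stancu-Minasian [4] recently introduced generalized Stampacchia and Minty mixed weak vector variational–hemivariational inequalities (in short, GSMWVVHIs and GMMWVVHIs). These problems have $p$ criteria, which share a single load $\Theta\in\mathbb R^n$. The uniqueness theorem of [4] assumes the smallness condition and a pseudomonotonicity condition that couples each criterion with every other one. Remark 10 of [4] shows that every feasible point can be a solution when $\alpha_F=\alpha_\psi+\alpha_P$, but it does so for one particular load. This suggests the following question: *without the two uniqueness conditions, how large is the solution set on average over the load?*

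Several related results are available. Lee et al. [5] parametrized the solution set of a strongly monotone VVI by a simplex, and Hieu [6] proved that a nonempty bounded weak solution set of a monotone VVI is connected. Saigal and Simon [7] established generic finiteness for smooth complementarity problems. Hamada and Ichiki [8] showed that, under a dimension restriction, generic linear perturbations make the Pareto set of a smooth strongly convex problem diffeomorphic to a simplex. Kac–Rice formulas express the expected volume of the zero set of a smooth random field through its derivatives (see [9]), and Röglin and Teng [10] bounded the expected number of Pareto optima of perturbed binary problems. To our knowledge, no estimate of the measure of the solution set has been given for nonsmooth problems without strong monotonicity.

Put $k=p-1$ and $\alpha=\max\{0,\alpha_\psi+\alpha_P-\alpha_F\}$. Let $\mathcal D$ be the essential supremum of the $k$-volume of the simplex spanned by the values of the $p$ criteria at a common point (Definition 2). Suppose that the feasible set $\mathcal S$ is a convex body, $k\le n$, and the monotonicity and Lipschitz assumptions (B1)–(B3) of Section 3 hold. For a Gaussian load with covariance $\sigma^2\mathrm{Id}$, we prove that

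$$
\mathbb E\,\mathcal H^k(\mathrm{Sol}(\Theta))\le\kappa\,\mathcal D\,\Gamma_k,\qquad
\Gamma_k:=\sum_{m=k}^n\frac{\alpha^{m-k}\,V_m(\mathcal S)}{(2\pi\sigma^2)^{m/2}}\sum_{i=k}^m\binom mi, \tag{1}
$$

where $V_m$ is the $m$th intrinsic volume. The contributions of this paper are the following.

(a) Inequality (1) holds with $\kappa=1$ for potential problems and for $p=1$, and with $\kappa\le e\sqrt k$ otherwise. No smoothness is assumed, and $\Gamma_k$ contains no Lipschitz constant of the data.

(b) The constant $\Gamma_k$ is the best possible for potential problems, for every $\mathcal S$, $\alpha$, $\sigma$ and $k\le n$. For nonpotential problems, the choice $\kappa=1$ can fail.

(c) Suppose that the coupled pseudomonotonicity condition of [4] replaces monotonicity for all loads in a convex body $K$, and that smallness is dropped. Then the integral over $K$ of the number of solutions is at most $\mathrm{vol}(K+2\alpha\mathcal S)$.

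Our starting point is Minty's parametrization of monotone graphs. Alberti and Ambrosio [11] combined it with the area formula to bound the minors of a monotone map. We also use Gromov's representation of mixed volumes by mixed Monge–Ampère integrals [12] and the Hessian measures of convex functions (see [13]). The new steps are a Jacobian estimate for the whole family of scalarizations, which is exact on polyhedral data, and a construction showing that the resulting constant is optimal.

The paper is organized as follows. Section 2 collects the preliminaries. Section 3 proves the estimates, and Section 4 proves their optimality. Section 5 treats the critical case $\alpha=0$, and Section 6 lists open questions.

## 2. Notations and Mathematical Preliminaries

A *convex body* is a compact convex subset of $\mathbb R^n$ with nonempty interior. We write $\mathbb B^n$ for the unit ball, $\iota_{\mathcal S}$ for the convex indicator function of $\mathcal S$, and $N_{\mathcal S}$ for its normal cone. The Clarke directional derivative and subdifferential are denoted by $P^\circ$ and $\partial_cP$. The symbol $\mathcal H^k$ denotes Hausdorff measure, so that $\mathcal H^0$ counts points. A set is *$k$-rectifiable* if countably many Lipschitz images of $\mathbb R^k$ cover it up to an $\mathcal H^k$-null set. We set $0^0=1$.

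**Definition 1.** A bifunction $F:\mathbb R^n\times\mathbb R^n\to\mathbb R$ is *proper subodd* if $\sum_iF(v,d_i)\ge0$ for every $v$ and every finite family $(d_i)$ with $\sum_id_i=0$.

We recall some facts from Schneider [14]. The mixed volumes of compact convex sets $\mathcal S$ and $M$ are defined by

$$\mathrm{vol}(M+t\mathcal S)=\sum_{i=0}^n\binom niV(\mathcal S[i],M[n-i])\,t^i,\qquad t\ge0.$$

They increase with each set. For convex bodies they are positive and, by the Alexandrov–Fenchel inequality, log-concave in $i$. The intrinsic volumes are defined by Steiner's formula

$$\mathrm{vol}(\mathcal S+r\mathbb B^n)=\sum_{m=0}^nV_m(\mathcal S)\,\mathrm{vol}_{n-m}(r\mathbb B^{n-m}),$$

and they depend continuously on $\mathcal S$.

Let $\gamma$ be the density of $N(0,\sigma^2\mathrm{Id})$. Then $\gamma=\int_0^\infty\mathbf 1_{r\mathbb B^n}\,\mathfrak m(dr)$ for a positive measure $\mathfrak m$. Steiner's formula gives Hadwiger's identity [15]:

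$$
\int_0^\infty\mathrm{vol}(r\mathbb B^n+t\mathcal S)\,\mathfrak m(dr)=\int_{\mathbb R^n}\max_{z\in\mathcal S}\gamma(u-tz)\,du=\sum_{m=0}^n\frac{V_m(\mathcal S)\,t^m}{(2\pi\sigma^2)^{m/2}}. \tag{2}
$$

The sum $\sum_mV_m(\mathcal S)$ is the *Wills functional*. The number $\omega(\mathcal S):=V_1(\mathcal S)/\sqrt{2\pi}$ is the Gaussian width of $\mathcal S$, and the Chevet–McMullen inequality states that $V_m\le V_1^m/m!$ (see [16,17]).

The next two lemmas are consequences of standard results.

**Lemma 1.** *Let $0\le k\le n$, let $\Omega\subset\mathbb R^{k+n}$ be closed and convex with nonempty interior, and let $Z,\Phi:\Omega\to\mathbb R^n$ be Lipschitz. Then $Z(\Phi^{-1}(\Theta))$ is $k$-rectifiable for almost every $\Theta$. Moreover, for every Borel set $K$,*

$$\int_K^*\mathcal H^k\big(Z(\Phi^{-1}(\Theta))\big)\,d\Theta\le\int_{\Phi^{-1}(K)}J,\qquad J:=\max_E|\det \mathrm d(EZ,\Phi)|,$$

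*where $E$ ranges over the $k\times n$ matrices with orthonormal rows and $\int^*$ is the upper integral.*

**Proof.** We use the area and coarea theorems of [18, Section 3.2]. For almost every $\Theta$, the fiber $\Phi^{-1}(\Theta)$ is $k$-rectifiable. At $\mathcal H^k$-almost every point of such a fiber, both maps are differentiable, the coarea factor $J_n\Phi$ is positive, and the tangent space is $\ker\mathrm d\Phi$. The area formula bounds the measure of the image of the fiber by the integral of $J_k(\mathrm dZ|_{\ker\mathrm d\Phi})$ over the fiber. Integrate in $\Theta$ by the coarea formula, and observe that $J_k(\mathrm dZ|_{\ker\mathrm d\Phi})\,J_n\Phi=J$. $\square$

**Lemma 2** (cf. [12]). *Let $\phi_1,\phi_2:\mathbb R^n\to\mathbb R$ be convex functions whose gradients are Lipschitz and take values in compact convex sets $\mathcal S$ and $M$, respectively. Write $\det(\nabla^2\phi_2+t\nabla^2\phi_1)=\sum_i\mu_it^i$. Then $\mu_i\ge0$ almost everywhere and*

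$$\int_{\mathbb R^n}\mu_i\le\binom niV(\mathcal S[i],M[n-i]).$$

**Proof.** Mixed discriminants of positive semidefinite matrices are nonnegative, so $\mu_i\ge0$. Let $\mathcal S'\subset\mathcal S$ and $M'\subset M$ be the closures of $\mathrm{dom}\,\phi_1^*$ and $\mathrm{dom}\,\phi_2^*$. For $t>0$, the domain of $(\phi_2+t\phi_1)^*$ has closure $M'+t\mathcal S'$. The range of $\nabla(\phi_2+t\phi_1)$ lies in this set and contains its interior. Almost every value is attained only once, since the conjugate is differentiable almost everywhere on that interior. The area formula therefore gives $\sum_it^i\int\mu_i=\mathrm{vol}(M'+t\mathcal S')$. Compare coefficients and use the monotonicity of mixed volumes. $\square$

## 3. Rectifiability and Measure Estimates for GSMWVVHIs and GMMWVVHIs

Let $I=\{1,\dots,p\}$ and $k=p-1\le n$. Unless stated otherwise, the following conditions hold for every $j\in I$.

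**(B1)** The set $\mathcal S$ is a convex body, and $T_j:\mathcal S\rightrightarrows\mathbb R^n$ has nonempty values and a compact graph. The bifunction $F_j$ is upper semicontinuous, proper subodd and positively homogeneous in its second variable, with $F_j(v,0)=0$.

**(B2)** The function $P_j:\mathbb R^n\to\mathbb R$ is locally Lipschitz, and $\psi_j:\mathcal S\times\mathcal S\to\mathbb R$ is continuous. The functions $g_j$ and $\psi_j(z,\cdot)$ are convex and Lipschitz on $\mathcal S$, uniformly in $z$.

**(B3)** There are $\alpha_F,\alpha_\psi,\alpha_P\ge0$ such that, for all $z,y\in\mathcal S$, $v\in T_j(z)$ and $w\in T_j(y)$,

$$
\begin{aligned}
F_j(v,y-z)+F_j(w,z-y)&\le-\alpha_F\|y-z\|^2,\\
\psi_j(z,y)-\psi_j(z,z)+\psi_j(y,z)-\psi_j(y,y)&\le\alpha_\psi\|y-z\|^2,\\
P_j^\circ(z;y-z)+P_j^\circ(y;z-y)&\le\alpha_P\|y-z\|^2.
\end{aligned}
$$

We put $\alpha=\max\{0,\alpha_\psi+\alpha_P-\alpha_F\}$. The three constants may depend on $j$, in which case $\alpha$ is the largest resulting value. The first inequality in (B3) is the $T_j$-monotonicity of [4, Definition 7]. The third is the usual relaxed monotonicity condition, in the form used in [4, (37)].

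Define

$$
\begin{aligned}
f_j(z,y)&:=\max_{v\in T_j(z)}F_j(v,y-z)+\psi_j(z,y)-\psi_j(z,z)+g_j(y)-g_j(z)+P_j^\circ(z;y-z),\\
h_j(z,y)&:=\max_{w\in T_j(y)}F_j(w,z-y)-\psi_j(z,y)+\psi_j(z,z)-g_j(y)+g_j(z)-P_j^\circ(z;y-z).
\end{aligned}
$$

Each $f_j$ is upper semicontinuous and satisfies $f_j(z,y)\le L\|y-z\|$ for some constant $L$. By (B3),

$$f_j(z,y)+h_j(z,y)\le-\alpha_F\|y-z\|^2,\qquad f_j(y,z)\le h_j(z,y)+(\alpha_\psi+\alpha_P)\|y-z\|^2. \tag{3}$$

We study the following two problems.

**(GSMWVVHI)** Find $z\in\mathcal S$ such that, for every $y\in\mathcal S$, some $j\in I$ satisfies $f_j(z,y)\ge\langle\Theta,y-z\rangle$.

**(GMMWVVHI)** Find $z\in\mathcal S$ such that, for every $y\in\mathcal S$, some $j\in I$ satisfies $h_j(z,y)\le\langle\Theta,z-y\rangle$.

Let $\mathrm{Sol}(\Theta)$ denote the solution set of the first problem. The map $\mathrm{Sol}$ has a closed graph, so $\Theta\mapsto\mathcal H^k(\mathrm{Sol}(\Theta))$ is a Borel function.

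**Remark 1.** The second problem is the Minty problem of [4]. The Stampacchia problem of [4] also requires the elements $v_j\in T_j(z)$ to be independent of $y$. Its solution set is contained in $\mathrm{Sol}(\Theta)$, with equality for single-valued $T_j$. All our upper bounds therefore apply to it.

We first replace the bifunctions by operators. For $z\in\mathrm{int}\,\mathcal S$, put

$$A_j(z):=\{a\in\mathbb R^n:\langle a,y-z\rangle\le f_j(z,y)\text{ for all }y\in\mathcal S\}.$$

For $z\in\partial\mathcal S$, let $A_j(z)$ be the convex hull of all limits of elements of $A_j(z')$ as $z'\to z$ in $\mathrm{int}\,\mathcal S$. Let $\Delta=\{\lambda\in\mathbb R^k_+:\sum_{j\le k}\lambda_j\le1\}$, which has volume $1/k!$. We write $\lambda_p=1-\sum_{j\le k}\lambda_j$ and $A_\lambda=\sum_{j\in I}\lambda_jA_j$.

**Lemma 3.** *Each $A_j$ has nonempty convex values and a compact graph, and $A_j+\alpha\,\mathrm{Id}$ is monotone. For $z\in\mathcal S$, the following are equivalent:*

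*(i) $z\in\mathrm{Sol}(\Theta)$;*

*(ii) $z$ solves GMMWVVHI;*

*(iii) $\Theta\in A_\lambda(z)+N_{\mathcal S}(z)$ for some $\lambda\in\Delta$.*

**Proof.** Let $z\in\mathrm{int}\,\mathcal S$ and $v\in T_j(z)$. The function $d\mapsto\inf\{\sum_iF_j(v,d_i):\sum_id_i=d\}$ is bounded below by $-F_j(v,-d)$. It is therefore finite and sublinear, so $F_j(v,\cdot)$ has a linear minorant. Adding subgradients of $g_j$ and $\psi_j(z,\cdot)$ at $z$, and an element of $\partial_cP_j(z)$, we obtain an element of $A_j(z)$.

All elements of $A_j(z)$ have norm at most $L$. By upper semicontinuity, the inequality $\langle a,y-z\rangle\le f_j(z,y)$ holds for $a\in A_j(z)$ at boundary points as well, and the graph of $A_j$ is compact. By (3), $f_j(z,y)+f_j(y,z)\le\alpha\|y-z\|^2$, which gives the monotonicity of $A_j+\alpha\,\mathrm{Id}$.

The first inequality in (3) shows that (i) implies (ii). If (iii) holds, then $\langle\Theta,y-z\rangle\le\sum_j\lambda_jf_j(z,y)$ for all $y\in\mathcal S$, which gives (i).

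Finally, suppose that (ii) holds and (iii) fails. Separating the compact convex set $\mathrm{co}\bigcup_jA_j(z)-\Theta$ from $-N_{\mathcal S}(z)$, we find $y\in\mathrm{int}\,\mathcal S$ such that

$$\langle a-\Theta,y-z\rangle<0\quad\text{for all }a\in\textstyle\bigcup_jA_j(z).$$

Put $y_t=z+t(y-z)$. Along some sequence $t\downarrow0$, a single index $j$ satisfies $h_j(z,y_t)\le\langle\Theta,z-y_t\rangle$. For $a_t\in A_j(y_t)$, the second inequality in (3) gives

$$\langle a_t,z-y_t\rangle\le f_j(y_t,z)\le\langle\Theta,z-y_t\rangle+O(t^2).$$

Divide by $t$ and pass to a limit point $a\in A_j(z)$ of the $a_t$. Then $\langle a-\Theta,y-z\rangle\ge0$, a contradiction. $\square$

Monotone operators are single-valued almost everywhere (see [11]), so the following definition makes sense.

**Definition 2.** The *spread* of the criteria is

$$\mathcal D:=\operatorname*{ess\,sup}_{z\in\mathcal S}\ \mathcal H^k\big(\mathrm{co}\{A_1(z),\dots,A_p(z)\}\big).$$

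The problem is *potential* if, for each $j$, there is a continuous convex function $\varphi_j:\mathcal S\to\mathbb R$ with $A_j+\alpha\,\mathrm{Id}=\partial\varphi_j$ on $\mathrm{int}\,\mathcal S$.

Thus $\mathcal D=1$ for $p=1$, and $\mathcal D=\operatorname{ess\,sup}\|A_1-A_2\|$ for $p=2$. The problem is potential when $F_j$ is the inner product, $T_j$ is the gradient of a $C^1$ function and $\psi_j=0$. This covers the Pareto stationary points of Lipschitz weakly convex objectives.

Fix $c>0$ and put $\tau=\alpha+c$. For $(\lambda,u)\in\Delta\times\mathbb R^n$, consider the inclusion

$$u\in\tau z+A_\lambda(z)+N_{\mathcal S}(z). \tag{4}$$

**Lemma 4.** *Inclusion (4) has a unique solution $z=Z(\lambda,u)\in\mathcal S$. The maps $Z$ and $\Phi:=u-\tau Z$ are Lipschitz, and $\mathrm{Sol}(\Theta)=Z(\Phi^{-1}(\Theta))$. At almost every $(\lambda,u)$, the matrix $R=\mathrm d_uZ$ satisfies*

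$$\langle Rd,d\rangle\ge c\|Rd\|^2\quad\text{for all }d\in\mathbb R^n, \tag{5}$$

*and the Jacobian $J$ of Lemma 1 satisfies*

$$J\le k!\,\mathcal D\,\max_{E,U}\left|\det\begin{pmatrix}ER\\ U(\mathrm{Id}-\tau R)\end{pmatrix}\right|. \tag{6}$$

*Here $E$ ranges over the $k\times n$ matrices, and $U$ over the $(n-k)\times n$ matrices, with orthonormal rows.*

**Proof.** Existence follows from Kakutani's theorem, applied on $\mathcal S\times L\mathbb B^n$ to the map

$$(z,a)\mapsto\{\mathrm{proj}_{\mathcal S}(z+u-\tau z-a)\}\times A_\lambda(z).$$

If $z$ and $z'$ solve (4) for $(\lambda,u)$ and $(\lambda,u')$, then $\langle u-u',z-z'\rangle\ge c\|z-z'\|^2$. This gives uniqueness, Lipschitz continuity in $u$ with constant $1/c$, and (5).

Write $u=\tau z+\sum_j\lambda_j\bar a_j+\xi$, with $\bar a_j\in A_j(z)$ and $\xi\in N_{\mathcal S}(z)$. Then

$$Z\Big(\lambda',\,u+\sum_{j\in I}(\lambda'_j-\lambda_j)\bar a_j\Big)=z\quad\text{for all }\lambda'\in\Delta. \tag{7}$$

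Hence $Z$ is also Lipschitz in $\lambda$. The description of $\mathrm{Sol}(\Theta)$ follows from Lemma 3.

Now let $Z$ be differentiable at $(\lambda,u)$, with $\lambda$ interior to $\Delta$. By Definition 2 and the compactness of the graphs, there are $a_j\in A_j(z)$ spanning a simplex of $k$-volume at most $\mathcal D$. Since $A_j(z)$ is convex,

$$Z\big(\lambda,u+s\lambda_j(a_j-\bar a_j)\big)=z\quad\text{for }s\in[0,1].$$

Therefore $Ra_j=R\bar a_j$. Differentiating (7), we obtain $\mathrm d_\lambda Z=-RB$, where the matrix $B=[a_1-a_p,\dots,a_k-a_p]$ satisfies $\sqrt{\det B^{\mathsf T}B}\le k!\,\mathcal D$. A column operation gives

$$\det\mathrm d(EZ,\Phi)=\det\begin{pmatrix}-ERB&ER\\ \tau RB&\mathrm{Id}-\tau R\end{pmatrix}=\det\begin{pmatrix}0&ER\\ B&\mathrm{Id}-\tau R\end{pmatrix}.$$

This determinant vanishes if $B$ has rank less than $k$. Otherwise, let the rows of $U$ be an orthonormal basis of $(\mathrm{ran}\,B)^\perp$. The absolute value of the determinant is then $\sqrt{\det B^{\mathsf T}B}$ times the absolute value of the determinant in (6). $\square$

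The following theorem gives rectifiability and a first estimate.

**Theorem 1.** *For almost every $\Theta$, the set $\mathrm{Sol}(\Theta)$ is $k$-rectifiable and has finite $\mathcal H^k$-measure. For every convex body $K$ and every $c>0$ with $c\ge\alpha$,*

$$\int_K\mathcal H^k(\mathrm{Sol}(\Theta))\,d\Theta\le\mathcal D\,c^{-k}\,\mathrm{vol}\big(K+(\alpha+c)\mathcal S\big). \tag{8}$$

**Proof.** By (5), $\|R\|\le1/c$. Since $\tau\le2c$, inequality (5) also gives

$$\|d-\tau Rd\|^2\le\|d\|^2-\tau(2c-\tau)\|Rd\|^2\le\|d\|^2.$$

Applying Hadamard's inequality to the rows in (6), we get $J\le k!\,\mathcal D\,c^{-k}$. Moreover, $\Phi^{-1}(K)\subset\Delta\times(K+\tau\mathcal S)$. The assertions now follow from Lemmas 1 and 4. $\square$

For a convex body $K$, define

$$\sum_{i=0}^nq_i(K)\,t^i:=\mathrm{vol}(K+\alpha\mathcal S+t\mathcal S),\qquad C_k(K):=\sum_{i=k}^n\alpha^{i-k}q_i(K).$$

Put $\kappa_k=k!\,e^k/k^k$. Then $\kappa_0=1$, and $\kappa_k\le e\sqrt k$ for $k\ge1$. The next theorem is the main estimate.

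**Theorem 2.** *Let $\kappa=1$ if the problem is potential, and let $\kappa=\kappa_k$ otherwise. Then, for every convex body $K$,*

$$\int_K\mathcal H^k(\mathrm{Sol}(\Theta))\,d\Theta\le\kappa\,\mathcal D\,C_k(K).$$

**Proof.** Put $M=K+\alpha\mathcal S$, so that $q_i:=q_i(K)=\binom niV(\mathcal S[i],M[n-i])$.

**Step 1. The Jacobian of a potential problem.** Take $c=1$, fix $\lambda$, and put $\varphi=\sum_j\lambda_j\varphi_j+\iota_{\mathcal S}$. By (4), $Z(\lambda,\cdot)$ is the proximal map of $\varphi$. It is therefore the gradient of the convex function $\phi_1=(\varphi+\frac12\|\cdot\|^2)^*$. Hence $R$ is almost everywhere symmetric, with eigenvalues $r_l\in[0,1]$. Put $s_l=1-r_l$ and write

$$\det(\mathrm{Id}-R+tR)=\prod_{l=1}^n(s_l+tr_l)=\sum_{i=0}^n\mu_it^i.$$

Expand the determinant in (6) along its first $k$ rows, in an orthonormal eigenbasis of $R$. It equals

$$\sum_{|H|=k}\pm\det(E_H)\det(U_{H^c})\prod_{l\in H}r_l\prod_{l\notin H}(s_l-\alpha r_l),$$

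where $E_H$ and $U_{H^c}$ are the submatrices formed by the indicated columns. The Cauchy–Binet formula gives $\sum_H\det(E_H)^2=\sum_H\det(U_{H^c})^2=1$. By the Cauchy–Schwarz inequality, the absolute value of the sum is at most

$$\max_{|H|=k}\prod_{l\in H}r_l\prod_{l\notin H}(s_l+\alpha r_l)=\max_{|H|=k}\sum_{H'\supset H}\alpha^{|H'|-k}\prod_{l\in H'}r_l\prod_{l\notin H'}s_l.$$

Each set $H'$ occurs at most once in the last sum. Consequently,

$$J\le k!\,\mathcal D\sum_{i=k}^n\alpha^{i-k}\mu_i. \tag{9}$$

**Step 2. Integration.** Put $Y(u)=u-Z(\lambda,u)$. Since $\Phi=Y-\alpha Z$, the condition $\Phi\in K$ implies $Y\in M$. By Moreau's decomposition, $Y(u)$ minimizes $\varphi^*(y)+\frac12\|y-u\|^2$ over $y\in\mathbb R^n$. The function $\varphi^*$ is finite because $\mathcal S$ is bounded. Define

$$\phi_2=\big(\varphi^*+\iota_M+\tfrac12\|\cdot\|^2\big)^*.$$

Its gradient is Lipschitz, and $\nabla\phi_2(u)$ minimizes the same expression over $y\in M$. Thus $\nabla\phi_2=Y$ on $Y^{-1}(M)$, and so $\nabla^2\phi_2=\mathrm{Id}-R$ almost everywhere on that set. Lemma 2 gives

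$$\int_{Y^{-1}(M)}\mu_i\,du\le q_i.$$

Integrating (9) in $u$ and then in $\lambda$, and applying Lemma 1, we obtain the assertion for potential problems.

**Step 3. General problems.** For $k=0$, let $c\downarrow\alpha$ in (8) and note that $C_0(K)=\mathrm{vol}(K+2\alpha\mathcal S)$.

Let $k\ge1$. The sequence

$$i!\,q_i=\frac{n!}{(n-i)!}\,V(\mathcal S[i],M[n-i])$$

is positive and log-concave. With $\beta=q_{k-1}/(kq_k)$, it follows that $i!\,q_i\le k!\,q_k\,\beta^{k-i}$ for all $i$. For $c_0=k\beta$, we obtain

$$\sum_{i=0}^nq_ic_0^{\,i-k}\le k!\,q_k\sum_{i\ge0}\frac{k^{i-k}}{i!}=\kappa_kq_k.$$

If $c_0\ge\alpha$, apply (8) with $c=c_0$ and use $q_k\le C_k(K)$. If $c_0<\alpha$, apply (8) with $c=\alpha$ and use

$$\sum_{i=0}^nq_i\alpha^{i-k}\le C_k(K)+\sum_{i<k}q_ic_0^{\,i-k}\le C_k(K)+(\kappa_k-1)q_k\le\kappa_kC_k(K).\qquad\square$$

**Theorem 3.** *Let $\Theta\sim N(\Theta_0,\sigma^2\mathrm{Id})$, and let $\kappa$ be as in Theorem 2. Then (1) holds. Moreover,*

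$$\Gamma_k\le\frac1{k!}\Big(\frac{\omega(\mathcal S)}{\sigma}\Big)^k\exp\Big(\frac{2\alpha\,\omega(\mathcal S)}{\sigma}\Big).$$

**Proof.** Apply Theorem 2 to $K=\Theta_0+r\mathbb B^n$ and integrate against $\mathfrak m(dr)$. By (2), with $\alpha+t$ in place of $t$,

$$\int_0^\infty q_i(\Theta_0+r\mathbb B^n)\,\mathfrak m(dr)=\sum_{m=i}^n\binom mi\frac{\alpha^{m-i}V_m(\mathcal S)}{(2\pi\sigma^2)^{m/2}}.$$

Multiplying by $\alpha^{i-k}$ and summing over $i\ge k$, we obtain $\Gamma_k$. The last assertion follows from $\sum_{i\ge k}\binom mi\le2^{m-k}\binom mk$ and $V_m\le V_1^m/m!$. $\square$

**Corollary 1.** *Let $p=1$ and $\Theta\sim N(\Theta_0,\sigma^2\mathrm{Id})$. Whether or not the problem is potential,*

$$\mathbb E\,\#\mathrm{Sol}(\Theta)\le\sum_{m=0}^nV_m\Big(\frac{2\alpha}{\sqrt{2\pi}\,\sigma}\,\mathcal S\Big)\le\exp\Big(\frac{2\alpha\,\omega(\mathcal S)}{\sigma}\Big).$$

The counting estimate also holds for several criteria, under the pseudomonotonicity hypothesis of [4]. Hypothesis (i) of [4, Theorem 5] implies that, for all $i,j\in I$ and $z,y\in\mathcal S$,

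$$f_j(z,y)\ge\langle\Theta,y-z\rangle\ \Longrightarrow\ h_i(z,y)\le\langle\Theta,z-y\rangle-\alpha_F\|y-z\|^2. \tag{10}$$

To see this, choose in that hypothesis the elements that attain the maxima and the Clarke directional derivatives.

**Theorem 4.** *Let $K$ be a convex body. Replace the first inequality of (B3) by the assumption that (10) holds for every $\Theta\in K$, with constants independent of the indices and of $\Theta$. Then, for any $p$,*

$$\int_K\#\mathrm{Sol}(\Theta)\,d\Theta\le\mathrm{vol}(K+2\alpha\mathcal S).$$

**Proof.** Let $z\in\mathrm{Sol}(\Theta)$ and $y\in\mathrm{Sol}(\Theta')$, with $\Theta,\Theta'\in K$. The premise of (10) holds for some $j$. The second inequality in (3) does not use the monotonicity of the bifunctions, so

$$\langle\Theta',z-y\rangle\le\max_if_i(y,z)\le\langle\Theta,z-y\rangle+\alpha\|z-y\|^2.$$

For $\beta>\alpha$, this gives

$$\|(\Theta+2\beta z)-(\Theta'+2\beta y)\|^2\ge\|\Theta-\Theta'\|^2+4\beta(\beta-\alpha)\|z-y\|^2.$$

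Thus $u=\Theta+2\beta z$ determines the pair $(\Theta,z)$, and $u\mapsto\Theta$ is a 1-Lipschitz map on a compact subset of $K+2\beta\mathcal S$. The number of preimages of $\Theta$ is $\#\mathrm{Sol}(\Theta)$. Apply the area formula and let $\beta\downarrow\alpha$. $\square$

**Remark 2.** If $\mathcal S'\subset\mathcal S$ is a convex body, then every solution lying in $\mathcal S'$ also solves the problem on $\mathcal S'$. For an unbounded feasible set, the estimates therefore apply to the solutions in each convex body on which the assumptions hold.

## 4. Optimality of the Estimates

In this section, we show that $\Gamma_k$ is the exact constant for potential problems.

**Theorem 5.** *Let $\mathcal S$ be a convex body, $\alpha\ge0$, $0\le k\le n$ and $\Theta\sim N(\Theta_0,\sigma^2\mathrm{Id})$. Then*

$$\sup\frac{\mathbb E\,\mathcal H^k(\mathrm{Sol}(\Theta))}{\mathcal D}=\Gamma_k,$$

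*where the supremum is over the potential problems on $\mathcal S$ with $k+1$ criteria, constant $\alpha$ and $\mathcal D>0$. The supremum is unchanged if we require $F_j=0$, $\psi_j=0$, $T_j=\{0\}$ and $P_j=-\frac\alpha2\|\cdot\|^2$.*

**Proof.** The upper bound is Theorem 3. For the lower bound, we may assume that $\Theta_0=0$, since we can add $\langle\Theta_0,\cdot\rangle$ to every $g_j$. Fix $\eta\in(0,1)$.

**Step 1. A polyhedral function.** Let $\varphi$ be the maximum of finitely many affine functions on $\mathbb R^n$. The set of active functions divides $\mathbb R^n$ into finitely many relatively open polyhedral cells $G$. On each cell, $\partial\varphi$ is a fixed polytope $G^*$, which is orthogonal to $G$ and has dimension $n-\dim G$. Integrals over $G$ and $G^*$ are taken with respect to Lebesgue measure in these dimensions.

Choose a convex body $\mathcal S'\subset\mathrm{int}\,\mathcal S$ and a continuous function $\chi:\mathbb R^n\to[0,1]$ that equals 1 on $\mathcal S'$ and is supported in $\mathrm{int}\,\mathcal S$. Put

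$$\nu_i(\varphi)=\sum_{\dim G=i}\int_G\int_{G^*}\chi(z)\,\gamma(y-\alpha z)\,dy\,dz.$$

For $t>0$, every $u\in\mathbb R^n$ has a unique representation $u=y+tz$ with $y\in\partial\varphi(z)$. Here $z=z_t(u)$ is the minimizer of $\varphi+\frac t2\|\cdot\|^2-\langle u,\cdot\rangle$. Changing variables on each set $G^*+tG$, we get

$$\sum_{i=0}^n\nu_i(\varphi)\,t^i=\int_{\mathbb R^n}\chi(z_t(u))\,\gamma\big(u-(t+\alpha)z_t(u)\big)\,du. \tag{11}$$

Let $\varphi$ run through a sequence of such functions that increases pointwise to $\frac\alpha2\|\cdot\|^2+\iota_{\mathcal S'}$. Increasing convergence of lower semicontinuous functions is epi-convergence, and the minimized functions are uniformly strongly convex. Hence $z_t(u)\to\mathrm{proj}_{\mathcal S'}(u/(t+\alpha))$.

The integrand in (11) is dominated by $\max_{z\in\mathcal S}\gamma(u-(t+\alpha)z)$. By (2), the polynomial (11) converges for every $t>0$ to

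$$\sum_{m=0}^n\frac{V_m(\mathcal S')\,(t+\alpha)^m}{(2\pi\sigma^2)^{m/2}}.$$

Its coefficients converge as well. Thus $\sum_{i\ge k}\alpha^{i-k}\nu_i(\varphi)$ tends to the constant $\Gamma_k$ of $\mathcal S'$. Taking $\mathcal S'$ close to $\mathcal S$, we can fix $\varphi$ and compact sets $Q_G\subset G\cap\mathrm{int}\,\mathcal S$ such that

$$\sum_{\dim G\ge k}\alpha^{\dim G-k}\int_{Q_G}\int_{G^*}\gamma(y-\alpha z)\,dy\,dz>(1-\eta)\Gamma_k. \tag{12}$$

**Step 2. Aligning the criteria with the cells.** The sets $Q_G$ are compact and disjoint. Choose smooth functions $0\le\chi_G\le1$ with disjoint compact supports, equal to 1 near $Q_G$. For each cell in (12), choose orthonormal vectors $e_1^G,\dots,e_k^G$ parallel to $G$.

Let $s_\delta$ be a smoothed sawtooth function of period $\delta$. We require that $|s_\delta|\le\delta$, that $|s_\delta'|\le1$, and that $|s_\delta'|=1$ outside a fraction $\delta$ of each period. Put

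$$b_j(z)=\sum_G\chi_G(z)\,s_\delta(\langle e_j^G,z\rangle)\quad(j\le k),\qquad b_p=0.$$

For small $\delta$, we have $\|\nabla b_j\|\le1+\eta$ everywhere. Moreover, $\nabla b_j=\pm e_j^G$ for all $j\le k$ on $Q_G$, except on a subset of measure $O(\delta)$. Fix $\delta$ so small that (12) remains true after these subsets are removed. Divide what remains of each $Q_G$ into finitely many pieces according to the $k$ signs.

Choose $\Lambda>0$ such that every $b_j+\frac\Lambda2\|\cdot\|^2$ is convex. For $\varepsilon>0$, take $F_j$, $\psi_j$, $T_j$ and $P_j$ as in the statement, and let

$$g_j=\varphi+\varepsilon\big(b_j+\tfrac\Lambda2\|\cdot\|^2\big).$$

This problem is potential and has constant $\alpha$. On $\mathrm{int}\,\mathcal S$,

$$A_j(z)=\partial\varphi(z)+\varepsilon\nabla b_j(z)-\alpha_\varepsilon z,\qquad\alpha_\varepsilon:=\alpha-\varepsilon\Lambda,$$

and $\alpha_\varepsilon\ne0$ for small $\varepsilon$. Hadamard's inequality gives

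$$\mathcal D\le(1+\eta)^k\varepsilon^k/k!. \tag{13}$$

**Step 3. Measuring the solutions.** Let $Q$ be one of the pieces, lying in a cell $G$ of dimension $i$. Let $\Sigma=\mathrm{co}\{0,\pm e_1^G,\dots,\pm e_k^G\}$, where the signs are those of $Q$. By Lemma 3, a point $z\in Q$ is a solution if and only if

$$\Theta=y+\zeta-\alpha_\varepsilon z\quad\text{for some }y\in G^*,\ \zeta\in\varepsilon\Sigma.$$

Decompose $\mathbb R^n=X_1\oplus X_2\oplus X_3$ orthogonally, where $X_1$ is spanned by the vectors $e_j^G$ and $X_1\oplus X_2$ is parallel to $G$. The $X_2$-component of $\Theta$ determines that of $z$. Hence $\mathrm{Sol}(\Theta)\cap Q$ lies in a translate of $X_1$, and we can measure it in the coordinate $z_1\in X_1$.

The affine map $(z,y,\zeta)\mapsto(z_1,\Theta)$ is injective and has Jacobian $|\alpha_\varepsilon|^{i-k}$. By Fubini's theorem,

$$\mathbb E\,\mathcal H^k(\mathrm{Sol}(\Theta)\cap Q)=|\alpha_\varepsilon|^{i-k}\int_Q\int_{G^*}\int_{\varepsilon\Sigma}\gamma(y+\zeta-\alpha_\varepsilon z)\,d\zeta\,dy\,dz.$$

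Divide by $\mathcal H^k(\varepsilon\Sigma)=\varepsilon^k/k!$ and let $\varepsilon\downarrow0$. The limit is $\alpha^{i-k}\int_Q\int_{G^*}\gamma(y-\alpha z)\,dy\,dz$. Summing over the disjoint pieces and using (12) and (13), we find that, for small $\varepsilon$,

$$\mathbb E\,\mathcal H^k(\mathrm{Sol}(\Theta))>(1-\eta)\,\Gamma_k\,\frac{\varepsilon^k}{k!}\ge\frac{1-\eta}{(1+\eta)^k}\,\mathcal D\,\Gamma_k.$$

The expectation is positive, so $\mathcal D>0$ by Theorem 3. Since $\eta$ is arbitrary, the proof is complete. $\square$

In particular, the first bound in Corollary 1 is optimal for every $\mathcal S$ and $\alpha$. The next example shows that nonpotential problems can have larger solution sets than any potential problem with the same spread.

**Example 1.** Identify $\mathbb R^2$ with $\mathbb C$, and let $\mathcal S$ be the unit disc. Let $F_1$ and $F_2$ be the inner product, let $T_1=0$ and $T_2(z)=\mathrm i\delta z$ with $\delta>0$, and let all other terms vanish. Then $\alpha=0$ and $\mathcal D=\delta$. For $\sigma=1$, we have $\Gamma_1=\sqrt{\pi/2}$.

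For $r=|\Theta|>0$, the set $\mathrm{Sol}(\Theta)$ is the injective path

$$z(s)=\frac{\Theta}{\sqrt{(r^2-s^2)_+}+\mathrm is},\qquad0\le s\le\delta.$$

Its speed is $(r^2-s^2)^{-1/2}$ for $s<r$, and $r/s^2$ for $s>r$. If $\Theta$ is standard Gaussian, then $r$ has density $re^{-r^2/2}$. Therefore

$$\mathbb E\,\mathcal H^1(\mathrm{Sol}(\Theta))=\int_0^\delta\Big(\sqrt{\tfrac\pi2}\,e^{-s^2/2}+\frac1{s^2}\int_0^sr^2e^{-r^2/2}\,dr\Big)ds=\delta\sqrt{\tfrac\pi2}+\frac{\delta^2}6+O(\delta^3).$$

This exceeds $\mathcal D\,\Gamma_1$ for small $\delta$.

One might try to extend Corollary 1 to $p\ge2$ by counting connected components. The following example shows that this fails however small $\alpha>0$ is.

**Example 2.** Let $\mathcal S=[0,1]^2$, with coordinates $(x,t)$, and let $F_j=\psi_j=0$. Let $\chi:\mathbb R\to[0,1]$ be smooth, supported in $(\frac12,1)$, and equal to 1 only at $\frac34$. For $\beta>0$, put

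$$P_1=P_2=P(x,t):=\beta\Big(\frac{x^2}2+\sum_{m\ge0}4^{-m}\chi(2^mt)\sin(2\pi2^mx)\Big).$$

The gradient of $P$ is Lipschitz with constant $O(\beta)$, so we may take $\alpha=O(\beta)$. Let $g_1=-g_2=Nt$, where $N=1+\sup|\partial_tP|$. For $|\Theta_2|\le1$, the interior solutions are exactly the interior points at which $\partial_xP=\Theta_1$.

In the strip $2^{-m-1}<t<2^{-m}$, we have

$$\partial_xP=\beta\,2^{-m}H(2^mx,2^mt),\qquad H(\xi,\theta):=\xi+2\pi\chi(\theta)\cos2\pi\xi.$$

The function $H$ has a strict local maximum at a point $(\xi_0,\frac34)$. Hence there are a small disc around that point and an open interval $I_0$ such that every level set of $H$ with value in $I_0$ meets the disc but not its boundary. Also, $H(\xi+1,\theta)=H(\xi,\theta)+1$.

Let $0<\Theta_1<\beta$ and let $m$ be large. It follows that $\mathrm{Sol}(\Theta)$ has a component inside the $m$th strip whenever $2^m\Theta_1/\beta\in I_0+\mathbb Z$. By ergodicity of the doubling map, this happens for infinitely many $m$, for almost every such $\Theta_1$. Thus, with positive probability, $\mathrm{Sol}(\Theta)$ has infinitely many components, although its expected length is finite.

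## 5. Application to the Critical Case

We now consider $\alpha=0$, which includes the case $\alpha_F=\alpha_\psi+\alpha_P$ discussed in [4, Remarks 10 and 11]. Here $\Gamma_k=V_k(\mathcal S)/(2\pi\sigma^2)^{k/2}$.

**Corollary 2.** *Let $p=2$ and $\alpha=0$. For almost every $\Theta$, the set $\mathrm{Sol}(\Theta)$ is the image of a Lipschitz map on $[0,1]$. For $\Theta\sim N(\Theta_0,\sigma^2\mathrm{Id})$, its expected length is at most $\kappa\,\mathcal D\,\omega(\mathcal S)/\sigma$, where $\kappa=1$ for potential problems and $\kappa=e$ otherwise.*

**Proof.** By Lemma 4 and Minty's theorem, $A_\lambda+N_{\mathcal S}$ is maximal monotone. Its domain is compact, so $(A_\lambda+N_{\mathcal S})^{-1}(\Theta)$ is nonempty, compact and convex. These sets depend upper semicontinuously on $\lambda\in[0,1]$, and their union $\mathrm{Sol}(\Theta)$ is therefore compact and connected. A compact connected set of finite $\mathcal H^1$-measure is a Lipschitz image of $[0,1]$ (see [19]). Apply Theorems 1 and 3. $\square$

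Exceptional loads do occur. The following example is in the spirit of the oscillating central paths of [20].

**Example 3.** Let $\mathcal S=[-1,1]\times[0,1]$ and $F_j=\psi_j=P_j=0$. Put

$$g_1(x,t)=t,\qquad g_2(x,t)=t^4\big(x-\sin(1/t)\big)^2+103(1-t)^2,$$

where $g_2$ is extended by continuity to $t=0$. For $t>0$, direct differentiation gives

$$\partial_{xx}g_2=2t^4,\qquad|\partial_{xt}g_2|\le18t^2,\qquad\partial_{tt}g_2\ge206-44=162.$$

Thus $g_2$ is convex. It is also Lipschitz, and $\alpha=0$.

The set $\mathrm{Sol}(0)$ consists of the weakly efficient points of $(g_1,g_2)$. All points with $t=0$ are weakly efficient, and so are the points $(\sin(1/t),t)$, because $(1-t)^2$ is strictly decreasing on $[0,1]$. Any other point $(x,t)$ is strictly dominated by $(\sin(1/t'),t')$ for $t'$ slightly smaller than $t$. Hence $\mathrm{Sol}(0)$ is the closed topologist's sine curve, which has infinite length and is not path-connected.

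Corollary 2 also gives stability in the mean for scalar problems. For linear objectives, this stabilizing effect of Gaussian perturbations is familiar from online learning [21].

**Corollary 3.** *Consider two problems on $\mathcal S$, each with $p=1$ and $\alpha=0$, whose operators satisfy $\|A-A'\|\le\delta$ almost everywhere. For $\Theta\sim N(\Theta_0,\sigma^2\mathrm{Id})$, they almost surely have unique solutions $\hat z$ and $\hat z'$, and*

$$\mathbb E\,\|\hat z-\hat z'\|\le e\,\delta\,\omega(\mathcal S)/\sigma.$$

**Proof.** Solutions exist as in Corollary 2, and Corollary 1 gives almost sure uniqueness. Use the two problems as the criteria of a problem with $p=2$. Its spread is at most $\delta$, and its solution set is connected and contains both $\hat z$ and $\hat z'$. The length of this set is therefore at least $\|\hat z-\hat z'\|$. Apply Corollary 2. $\square$

## 6. Conclusions and Future Research Directions

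Under (B1)–(B3), the solution set of GSMWVVHI and GMMWVVHI has finite $(p-1)$-dimensional measure for almost every load, however badly the smallness condition fails. For Gaussian loads, we determined the best constant in the resulting estimate for potential problems and for all problems with one criterion.

Two questions remain open. For nonpotential problems with $p\ge2$, we located the best constant only between $\Gamma_k$ and $\kappa_k\Gamma_k$, and Example 1 shows that it can exceed $\Gamma_k$. It would be interesting to know whether $\kappa_k$ can be replaced by an absolute constant. In addition, Theorems 1–3 require $T_j$-monotonicity. We do not know whether a comparable estimate holds for $p\ge2$ when each criterion is only stably pseudomonotone and the coupling condition (10) is not imposed.
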